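\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\St}{\mathbf{S}}
\renewcommand{\b}{\mathbf{b}}
\newcommand{\dom}{\mathscr{X}}
\newcommand{\cl}{\overline{\mathscr{X}}}
\newcommand{\bd}{\partial\mathscr{X}}
\newcommand{\eps}{\varepsilon}

\title{\bf An elementary proof of zero relaxation gap for exit problems of stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Henrion, Junca and Velasco states that the expectation of a function of the exit location of a diffusion is the value of a linear problem on occupation measures. We give a proof that uses neither elliptic partial differential equations nor a representation theorem for occupation measures. Given an admissible measure, we construct a test function for that measure alone, from an Euler scheme whose coefficients are sampled from the measure. Taylor's formula and the usual convergence argument for Euler schemes then suffice. The coefficients need only be continuous. Absence of a duality gap and convergence of the moment-SOS hierarchy follow from the same construction.
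\end{abstract}

\section{Introduction}

The subject of this note is the linear programming approach to exit problems for stochastic differential equations (SDE). The occupation measure and the exit law of the process satisfy a linear equation. Optimizing over all nonnegative solutions of this equation gives bounds on functionals of the exit location, which can be approximated with the moment sum of squares (SOS) hierarchy \cite{lp04,lpz06}. We are interested in {\it why the bounds are exact}. That they are, in other words that there is no relaxation gap, is the main theorem of Henrion, Junca and Velasco \cite[Theorem 1]{hjv21}.

One route to such results is to show that every solution of the linear equation is generated by a process. General theorems of this kind, which descend from Echeverr\'{\i}a's criterion for invariant measures \cite{e82}, are proved in \cite{bb96,ks98}. They are applied to exit and absorption problems in \cite{hrs01,dlt20}. A second route, taken in \cite{bgq11} for control problems, goes through viscosity solutions.

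The simplest proof that we know of is the one in \cite{hjv21}: solve the Dirichlet problem for the generator, and use the solution as a test function. All the work lies in the existence of a solution that is $C^2$ up to the boundary. For H\"older coefficients and smooth boundary data this is supplied by Schauder theory \cite[Theorem 6.14]{gt01}, and once that theory is granted the argument takes a few lines. The theorem, however, is stated for continuous coefficients, and then there may be no classical solution, see Section \ref{sec:example}. Calder\'on--Zygmund theory gives a solution in a Sobolev space \cite[Theorem 9.15]{gt01}, but a further regularity theorem is needed before its second derivatives can be integrated against an admissible measure.

Our starting point is that the Dirichlet problem asks for too much. The generator applied to the test function need not vanish everywhere. Only its {\it integral against one given measure} has to be small, and the test function may depend on that measure. This leads to:
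\begin{itemize}
\item a proof of zero relaxation gap under the assumptions of \cite{hjv21}, in which the existence and regularity theory of elliptic equations is replaced by the one-step equation of a Markov chain;
\item short derivations, from the same test functions, of zero duality gap, convergence of the hierarchy, and uniqueness of the occupation measure.
\end{itemize}

The ingredients have a history. Averaging the coefficients against a mollifier times the given measure is the regularization used for the Ambrosio--Figalli--Trevisan superposition principle \cite{f08,t16,brs19}, where it is followed by a uniqueness theorem for the smoothed Fokker--Planck equation. Perturbing the argument of the coefficients and then mollifying the value function is Krylov's method of shaking the coefficients \cite{k00}, which is also used in \cite{bgq11}. The convergence of Markov chain approximations and of their exit times is classical \cite{sv79,kd01}. What we have not seen elsewhere is the combination of the first two ideas in discrete time, which makes both the uniqueness theorem and the control problem unnecessary.

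Sections \ref{sec:exit} and \ref{sec:linear} set up the problem and its linear relaxation, and Section \ref{sec:nogap} completes the proof. The remaining sections are not needed for it. They treat duality (Section \ref{sec:dual}), random initial conditions (Section \ref{sec:random}), and the hierarchy together with an example (Section \ref{sec:hierarchy}).

\section{Exit time problem}\label{sec:exit}

We keep the setting of \cite{hjv21}. The set $\dom\subset\R^n$ is open and bounded with smooth boundary, so that $\dom=\{\varphi<0\}$ for some $\varphi\in C^2(\R^n)$ whose gradient $D\varphi$ does not vanish on $\bd$. The functions $\b:\R^n\to\R^n$ and $\B:\R^n\to\R^{n\times m}$ are continuous with at most linear growth, and $\A=(a_{ij}):=\frac12\B\B^\top$ is positive definite. With $\W$ an $m$-dimensional Brownian motion, $\X$ is the solution of
\begin{equation}\label{sde}
d\X=\b(\X)dt+\B(\X)d\W,\qquad \X(0)=x\in\cl,
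\end{equation}
and $\tau_x:=\inf\{t\geq0:\X(t)\in\bd\}$. For a continuous $g:\bd\to\R$, the quantity of interest is
\begin{equation}\label{value}
v^*(x):=E[g(\X(\tau_x))].
\end{equation}
In particular $v^*=g$ on $\bd$. As in \cite{hjv21}, it is part of the setting that \eqref{sde} has a unique solution. Uniqueness in law is enough, and it holds for such coefficients \cite[Chapters 7 and 10]{sv79}. Its only role here is to make \eqref{value} well defined, that is, independent of the weak solution chosen.

Define the operator $L$ by
\[
-Lf:=\sum_{i,j=1}^n a_{ij}\partial_i\partial_jf+\sum_{i=1}^n b_i\partial_if.
\]
If $f\in C^2(\cl)$ and $\sigma$ is an integrable stopping time up to which $\X$ stays in $\cl$, Dynkin's formula reads
\begin{equation}\label{dynkin}
E[f(\X(\sigma))]+E\left[\int_0^\sigma Lf(\X(s))ds\right]=f(x).
\end{equation}
Ellipticity and smoothness of the boundary enter our proof only through the following standard fact.

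\begin{lemma}\label{exit}
For every $x\in\cl$ we have $E[\tau_x]<\infty$. Almost surely, there are times $t>\tau_x$ arbitrarily close to $\tau_x$ with $\X(t)\notin\cl$.
\end{lemma}

{\bf Proof:}
On a compact set where $Df\neq0$, the function
\[
-Le^{\lambda f}=\lambda e^{\lambda f}(\lambda\, Df\cdot\A Df-Lf)
\]
is positive for large $\lambda$. Taking $f(z)=z_1$, rescaling and subtracting a constant, we get a smooth $w$ with
\begin{equation}\label{w}
Lw\leq-1\quad\mbox{and}\quad w<0\quad\mbox{on }\cl.
\end{equation}
By \eqref{dynkin}, $E[\min(\tau_x,t)]\leq-w(x)$ for all $t$, which proves the first claim.

Taking $f=\varphi$, we get $\psi:=e^{\lambda\varphi}$ with $\psi\leq1$ on $\cl$, $\psi=1$ on $\bd$, and $-L\psi>0$ on an open neighborhood $\mathscr U$ of $\bd$. Let $\sigma$ be the first time after $\tau_x$ at which $\X$ leaves ${\mathscr U}\cap\cl$, capped at $\tau_x+1$. By \eqref{dynkin},
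\[
E\left[\int_{\tau_x}^\sigma -L\psi(\X(s))ds\right]=E[\psi(\X(\sigma))]-1\leq0,
\]
so $\sigma=\tau_x$ almost surely. A continuous path cannot leave $\mathscr U$ immediately after $\tau_x$, so it leaves $\cl$.
$\Box$

\section{Linear reformulation}\label{sec:linear}

Write $\langle f,\mu\rangle:=\int f\,d\mu$. Given $x\in\dom$, call a pair of finite nonnegative measures $\mu$ on $\cl$ and $\nu$ on $\bd$ {\it admissible} if it solves the Kolmogorov equation $\nu+L'\mu=\delta_x$, meaning that
\begin{equation}\label{linear}
\langle f,\nu\rangle+\langle Lf,\mu\rangle=f(x)\qquad\mbox{for all }f\in C^\infty(\R^n).
\end{equation}
By \eqref{dynkin} with $\sigma=\tau_x$, the expected occupation measure $\mu_x$ and the exit location measure $\nu_x$, given by
\[
\langle f,\mu_x\rangle:=E\left[\int_0^{\tau_x}f(\X(s))ds\right],\qquad
\langle f,\nu_x\rangle:=E[f(\X(\tau_x))],
\]
form an admissible pair. The two linear problems are
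\begin{equation}\label{lp}
v_{\min}(x):=\min_{\mu,\nu}\,\langle g,\nu\rangle,\qquad
v_{\max}(x):=\max_{\mu,\nu}\,\langle g,\nu\rangle,
\end{equation}
both over admissible pairs. One may also require that $\mu$ be carried by $\dom$, or that \eqref{linear} hold for all $f\in C^2(\cl)$. This can only shrink the admissible set and it keeps $(\mu_x,\nu_x)$, so these variants are covered by the theorem below.

\section{No relaxation gap}\label{sec:nogap}

\begin{theorem}\label{nogap}
For every $x\in\dom$, every admissible pair satisfies $\langle g,\nu\rangle=v^*(x)$. Hence
\[
v_{\min}(x)=v^*(x)=v_{\max}(x).
\]
\end{theorem}

We would like to put $f=v^*$ in \eqref{linear}. The next lemma provides a smooth substitute. The measure in it is arbitrary.

\begin{lemma}\label{test}
For every finite nonnegative measure $\mu$ on $\cl$ there are functions $v_\eps\in C^\infty(\R^n)$, $0<\eps\leq1$, with $|v_\eps|\leq\max|g|$ and such that, as $\eps\to0$,
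\[
\mbox{\rm(i)}\ \ \langle Lv_\eps,\mu\rangle\to0,\qquad\qquad
\mbox{\rm(ii)}\ \ v_\eps(x)\to v^*(x)\ \mbox{ for every }x\in\cl.
\]
\end{lemma}

{\bf Proof of Lemma \ref{test}:}
Extend $g$ continuously to $\R^n$ without increasing $\max|g|$. Fix a smooth probability density $\rho$ supported in the unit ball, and set $\rho_\eps(z):=\eps^{-n}\rho(z/\eps)$ and $h:=\eps^8$.

We run an Euler scheme $\Z$ with time step $h$, but evaluate the coefficients at a nearby point sampled from $\mu$. Given $\Z(kh)=z$, use fresh randomness to draw $\Y_k$ from the probability measure proportional to
\begin{equation}\label{weights}
\rho_\eps(z-y)\,d\mu(y),
\end{equation}
or put $\Y_k:=z$ if this measure is zero. In both cases $|\Y_k-z|\leq\eps$. For $kh\leq t\leq(k+1)h$ set
\[
\Z(t):=z+\b(\Y_k)(t-kh)+\B(\Y_k)(\W(t)-\W(kh)).
\]
Then $(\Z(kh))_{k\geq0}$ is a Markov chain. Let $\theta$ be the first time $kh\geq0$ at which its distance from $\dom$ exceeds $\eps$, and define
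\[
u(z):=E[g(\Z(\theta))\mid\Z(0)=z],\qquad
v_\eps(x):=\int u(z)\rho_\eps(z-x)\,dz,
\]
where $g(\Z(\theta)):=0$ if $\theta=\infty$. The function $u$ is Borel and $|u|\leq\max|g|$. Thus $v_\eps$ is smooth, obeys the same bound, and its derivatives of order $j$ are $O(\eps^{-j})$ uniformly on $\R^n$.

\medskip
{\it Proof of (i).}
Let $\St_y:=\b(y)h+\B(y)\W(h)$ be an Euler step with coefficients taken at $y$. For every $z\in\R^n$,
\begin{equation}\label{onestep}
\int\big(E[u(z+\St_y)]-u(z)\big)\,\rho_\eps(z-y)\,d\mu(y)=0.
\end{equation}
This is trivial if the measure \eqref{weights} is zero. Otherwise $z$ is within $\eps$ of $\dom$, so the chain does not stop at $z$, and \eqref{onestep} is the Markov property at the first step. Integrating \eqref{onestep} over $z$ turns $u$ into $v_\eps$, by Fubini's theorem and translation invariance:
\begin{equation}\label{key}
\int\big(E[v_\eps(y+\St_y)]-v_\eps(y)\big)\,d\mu(y)=0.
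\end{equation}
Uniformly in $y\in\cl$ we have $E[\St_y]=h\b(y)$, $E[\St_y\St_y^\top]=2h\A(y)+O(h^2)$ and $E|\St_y|^3=O(h^{3/2})$. Taylor's formula therefore gives
\[
E[v_\eps(y+\St_y)]-v_\eps(y)=-hLv_\eps(y)+O(h^{3/2}\eps^{-3}).
\]
Inserting this in \eqref{key} and dividing by $h$, we get $\langle Lv_\eps,\mu\rangle=O(h^{1/2}\eps^{-3})=O(\eps)$.

\medskip
{\it Proof of (ii).}
Give $\Z(0)$ the density $\rho_\eps(\cdot-x)$, so that $|\Z(0)-x|\leq\eps$ and $v_\eps(x)=E[g(\Z(\theta))]$. We check that the usual convergence argument for the Euler scheme is not affected by the sampling.

With $\Y(t):=\Y_{\lfloor t/h\rfloor}$ we have $d\Z=\b(\Y)dt+\B(\Y)d\W$ and $|\Y(t)|\leq1+\sup_{s\leq t}|\Z(s)|$. Linear growth and the inequalities of Burkholder and Gronwall give
\[
E\Big[\sup_{t\leq T}|\Z(t)|^4\Big]\leq C_T,\qquad E|\Z(t)-\Z(s)|^4\leq C_T|t-s|^2\quad(s,t\leq T),
\]
with $C_T$ independent of $\eps$. By Kolmogorov's tightness criterion, every sequence $\eps\to0$ has a subsequence along which $\Z$ converges in law to a continuous process $\X$ with $\X(0)=x$. It suffices to prove (ii) along such a subsequence.

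The same bounds show that $\Y(t)-\Z(t)\to0$ in probability. By continuity, so do $\b(\Y(t))-\b(\Z(t))$ and $\A(\Y(t))-\A(\Z(t))$. These differences are bounded in $L^2$ uniformly in $t\leq T$, so they tend to zero in $L^1(dt\otimes dP)$ on $[0,T]$. By It\^o's formula, for smooth compactly supported $f$, the process
\[
M_t(\Z):=f(\Z(t))+\int_0^tLf(\Z(s))ds
\]
is thus a martingale up to an error that tends to zero in $L^1$. Since $M_t$ is a bounded continuous function of the path, $M_t(\X)$ is a martingale. This property, for all such $f$, characterizes the weak solutions of \eqref{sde} \cite[Section 5.4]{ks91}. So $\X$ solves \eqref{sde}.

By Skorokhod's representation theorem we may assume that $\Z\to\X$ locally uniformly, almost surely. If $t<\tau_x$, then $\X([0,t])$ is a compact subset of $\dom$, so $\theta>t$ for small $\eps$. If $\X(t)\notin\cl$, then $\theta\leq t+h$ for small $\eps$, because $\Z(h\lceil t/h\rceil)\to\X(t)$. By Lemma \ref{exit} it follows that $\theta\to\tau_x<\infty$. Hence $g(\Z(\theta))\to g(\X(\tau_x))$ almost surely, and (ii) follows by dominated convergence.
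$\Box$

\medskip
{\bf Proof of Theorem \ref{nogap}:}
Let $(\mu,\nu)$ be admissible and let $v_\eps$ be given by Lemma \ref{test} for this $\mu$. By \eqref{linear},
\[
\langle v_\eps,\nu\rangle+\langle Lv_\eps,\mu\rangle=v_\eps(x).
\]
Let $\eps\to0$. Since $v^*=g$ on $\bd$, dominated convergence gives $\langle g,\nu\rangle=v^*(x)$.
$\Box$

\begin{remark}
As $g$ is arbitrary, $\nu=\nu_x$. The construction also shows that $\mu=\mu_x$, which answers the question in \cite[Remark 1]{hjv21}. Given a bounded continuous $c\geq0$, replace $g(\Z(\theta))$ by $\exp(-h\sum_{kh<\theta}c(\Z(kh)))$ in the definition of $u$. Then \eqref{onestep} holds with $e^{hc(z)}u(z)$ in place of the term $u(z)$, so (i) becomes $\langle Lv_\eps+cv_\eps,\mu\rangle\to0$. The limit in (ii) becomes $v^c(x):=E[\exp(-\int_0^{\tau_x}c(\X(s))ds)]$, which equals $1$ on $\bd$. Now \eqref{linear} yields $\langle cv^c,\mu\rangle=1-v^c(x)$. Replacing $c$ by $\lambda c$, dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain $\langle c,\mu\rangle=\langle c,\mu_x\rangle$.
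\end{remark}

\section{Duality}\label{sec:dual}

The dual of the minimization in \eqref{lp} consists in maximizing $v(x)$ over subsolutions, that is, functions $v\in C^2(\cl)$ with $Lv\leq0$ on $\cl$ and $v\leq g$ on $\bd$. By \eqref{dynkin}, every subsolution satisfies $v\leq v^*$. The next lemma shows that there is no duality gap, even if only strict polynomial subsolutions are allowed. For the maximization and supersolutions, replace $g$ by $-g$.

\begin{lemma}\label{dual}
For every $x\in\dom$ and $\delta>0$ there is a polynomial $v$ with $Lv<0$ on $\cl$, $v<g$ on $\bd$ and $v(x)>v^*(x)-\delta$.
\end{lemma}

{\bf Proof:}
Smooth functions are limits of polynomials in $C^2(\cl)$, so it is enough to find a smooth $v$. If there is none, the affine space of triples $(Lv,\,v-g,\,v^*(x)-\delta-v(x))$ misses the open cone of strictly negative elements of $C(\cl)\times C(\bd)\times\R$. The Hahn--Banach theorem then gives finite nonnegative measures $\mu$, $\nu$ and a number $\lambda\geq0$, not all zero, such that
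\[
\langle Lv,\mu\rangle+\langle v-g,\nu\rangle+\lambda(v^*(x)-\delta-v(x))\geq0
\]
for all smooth $v$. Take $v=v_\eps+\eta w$, with $v_\eps$ from Lemma \ref{test} for this $\mu$, with $w$ from \eqref{w}, and with $\eta>0$ so small that $\delta+\eta w(x)>0$. In the limit $\eps\to0$,
\[
\eta\langle Lw,\mu\rangle+\eta\langle w,\nu\rangle-\lambda(\delta+\eta w(x))\geq0.
\]
All three terms are nonpositive and at least one is negative, a contradiction.
$\Box$

\section{Random initial condition}\label{sec:random}

Suppose that $\X(0)$ has law $\xi$ on $\dom$. The target is now $v^*_\xi:=\langle v^*,\xi\rangle$, and the right hand side of \eqref{linear} is $\langle f,\xi\rangle$. Lemma \ref{test} and dominated convergence give $\langle v_\eps,\xi\rangle\to v^*_\xi$. Hence Theorem \ref{nogap}, Lemma \ref{dual} and their proofs remain valid when evaluation at $x$ is replaced by integration against $\xi$.

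\section{Moment-SOS hierarchy and an example}\label{sec:hierarchy}

\subsection{Semidefinite relaxations}

We now recover the convergence statement of \cite[Theorem 2]{hjv21}. Suppose that $\b$ and $\A$ are given by polynomials on $\cl$, and that $g$ is a polynomial. Suppose also that $\bd$ is a finite union of sets $\dom^\partial_i$, and that $\cl$ and each $\dom_i^\partial$ have the form ${\mathscr Z}=\{z:p_1(z)\geq0,\ldots,p_k(z)\geq0\}$ for polynomials $p_j$, one of which is $R^2-|z|^2$. Let $Q({\mathscr Z})_r$ be the set of polynomials $s_0+\sum_js_jp_j$ in which the $s_j$ are SOS and every term has degree at most $r$. Putinar's theorem \cite{p93} states that a polynomial strictly positive on $\mathscr Z$ belongs to $Q({\mathscr Z})_r$ for all large $r$.

The SOS lower bound of degree $r$ is
\[
d^{\min}_r:=\sup\big\{\langle v,\xi\rangle\::\:-Lv\in Q(\cl)_r,\ \ g-v\in Q(\dom^\partial_i)_r\mbox{ for each }i\big\},
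\]
where $v$ ranges over polynomials of degree at most $r$. The upper bound $d^{\max}_r$ is the corresponding infimum with $Lv$ and $v-g$ in place of $-Lv$ and $g-v$.

\begin{theorem}
For all $r$ we have $d^{\min}_r\leq v^*_\xi\leq d^{\max}_r$, and both bounds tend to $v^*_\xi$ as $r\to\infty$.
\end{theorem}

{\bf Proof:}
A polynomial feasible for $d_r^{\min}$ is a subsolution, so $d^{\min}_r\leq v^*_\xi$. Given $\delta>0$, the polynomial of Lemma \ref{dual}, in the version of Section \ref{sec:random}, is feasible for all large $r$ by Putinar's theorem. For these $r$ we have $d^{\min}_r>v^*_\xi-\delta$. For $d^{\max}_r$, replace $g$ by $-g$.
$\Box$

\medskip
By weak duality, the values of the moment relaxations lie between these bounds and $v^*_\xi$, so they converge as well.

\subsection{Example without a classical solution}\label{sec:example}

The following variant of a classical counterexample to $C^2$ regularity shows that Theorem \ref{nogap} cannot always be proved by testing with a classical solution of the Dirichlet problem. On the disk $\dom:=\{z\in\R^2:|z|<e^{-3}\}$ let $f(z):=z_1z_2\log(1/|z|)$, with $f(0):=0$. Away from the origin,
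\[
\Delta f=-\frac{4z_1z_2}{|z|^2}\in[-2,2],\qquad
\partial_1\partial_2f=\log\frac1{|z|}-1+\frac{2z_1^2z_2^2}{|z|^4}\geq2.
\]
Hence $a:=-\Delta f/\partial_1\partial_2f$, with $a(0):=0$, is continuous on $\cl$, odd in $z_1$ and bounded by $1$ in absolute value. Extend it continuously to $\R^2$ with the same bound. The operator $-L:=\Delta+a\,\partial_1\partial_2$ fits Section \ref{sec:exit}, with $\b=0$ and $\B=(2\A)^{1/2}$. Moreover $Lf=0$ in $\dom\setminus\{0\}$, and $f$ equals the polynomial $g(z):=3z_1z_2$ on $\bd$.

Suppose that $v\in C^2(\dom)\cap C(\cl)$ satisfies $Lv=0$ in $\dom$ and $v=g$ on $\bd$. Then so does $-v(-z_1,z_2)$, and the weak maximum principle gives $v(0)=0=f(0)$. The same principle on the punctured disk gives $v=f$. This is impossible, since $\partial_1\partial_2f$ is unbounded near the origin.

\section{Conclusion}

To rule out a relaxation gap it is enough to treat one admissible measure at a time, and the measure itself supplies a test function through the identity \eqref{key}. No regularity of the value function is needed. The proof of Theorem \ref{nogap} applies unchanged to degenerate diffusions and nonsmooth domains, provided that the SDE is well posed and the conclusion of Lemma \ref{exit} holds.

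The argument is qualitative and gives no rate of convergence for the hierarchy. Rates that exploit smoothness of the value function are obtained in \cite{stl24}.

\end{document}
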